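\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence or Universality: A Dichotomy for\\ Multi-Agent Q-Learning in Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-Learning in a network game converges when agents explore enough relative to the spectral radius of the network. Much less is known about what the network can do to learning when they explore less. We study network polymatrix games with one bimatrix game on every edge, in which agents may also have private payoffs for their actions, and prove a dichotomy that covers every bimatrix game. If the game is potential, zero-sum or supermodular, or lies in an explicit rank-one family, then no network produces even a stable cycle. Every other game is \emph{universal}: any smooth flow on any closed manifold appears, up to an arbitrarily small $C^1$ error and a change of time unit, on an attracting invariant manifold of Q-Learning in a suitable Stochastic Block model, with probability tending to one. Private payoffs are not needed for almost every game with a fully mixed equilibrium, nor for the Shapley and Sato games of earlier experiments. For a class that includes the Sato game, we also find the optimal constant in the spectral convergence condition and show that universality sets in immediately below it.
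\end{abstract}

\section{Introduction}

In large systems of independent learners, each agent usually interacts with only some of the others. Whether learning reaches an equilibrium then depends on the game that neighbours play and on the network that decides who is a neighbour. A designer often has to accept the first and can influence the second.

For Q-Learning, the effect of the network is mainly understood through sufficient conditions. \citet{leonte} place one bimatrix game $(A,B)$ on every edge and prove convergence when the exploration rate satisfies $T>\delta_I\,\rho(G)$. Here $\delta_I=\|A+B^\top\|_2$ and $\rho(G)$ is the spectral radius of the network, which they bound in the Erd\H{o}s--R\'enyi and Stochastic Block models. Their simulations, like those of \citet{sanders}, show that convergence often fails at lower exploration rates. These results do not tell us which games can fail, or what replaces the equilibrium when they do. We therefore ask:

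\begin{center}
\textit{Once the game is fixed, which behaviours of learning can the network produce?}
\end{center}

\paragraph{Model.} We study the continuous-time Q-Learning Dynamics with the same bimatrix game on each edge and a common exploration rate. An agent may also receive a \emph{private payoff}, such as a cost of effort, that depends only on its own action. Private payoffs play no part in the convergence condition above. Our convergence statements concern all networks. Our constructions use the general Stochastic Block model, with edge probabilities specified for each pair of communities.

\paragraph{Contributions.} Our main result (Theorem~\ref{thm:main}) is that the question has only two answers. In four explicit classes of games, which we call \emph{tame}, no network produces a stable cycle. In every other game, community structure and private payoffs produce every smooth dynamical system, to any accuracy, on an attracting manifold. Thus a game with one stable cycle on one network has chaotic attractors of arbitrarily high dimension on others. This is a converse to the classical convergence theorems for potential, zero-sum and supermodular games: apart from one rank-one family, that list cannot be extended.

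We then show that private payoffs can be removed under a condition that holds for almost every game with a fully mixed equilibrium (Theorem~\ref{thm:free}). In particular, the Network Shapley and Network Sato games of \citet{leonte} are universal with no change to their payoffs. Finally, for a class containing the Sato game, we find the best constant in the spectral condition and show that no smaller constant excludes any of these dynamics (Theorem~\ref{thm:sharp}). The proofs are in the Appendix.

\subsection{Related Work}

Q-Learning converges in potential games \citep{lp} and in zero-sum polymatrix games \citep{lps}. \citet{hs} prove convergence of the related stochastic fictitious play in zero-sum, potential and supermodular games, using for the last class the monotone systems theory of \citet{hirsch}. For general network games, \citet{hussain} give the condition $T>\delta_I\rho(G)/2$. \citet{wang} gains a factor of two in such conditions for logit response from the exact curvature of the entropy, and shows sharpness through a pitchfork bifurcation in a potential game. The convergence half of Theorem~\ref{thm:sharp} is a small refinement of these arguments; its new content is the other half.

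Chaotic learning has been observed in Rock-Paper-Scissors between two players \citep{saf} and on a triangle \citep{griffin}. The result closest to ours is that of \citet{afp}, who follow \citet{smale} in asking what a class of systems can simulate. Given a target system, they construct a game whose replicator dynamics approximates it over a finite time horizon. In our setting the game is given in advance and may have only two actions. The target lives on an attracting invariant manifold, so it is seen for all time from an open set of initial conditions. We also determine exactly which games allow this.

Several of our tools come from neural and coupled systems. Weakly coupled units near a cusp bifurcation reduce to a cubic network \citep{hi}. Networks with freely chosen weights generate all structurally stable dynamics on slow manifolds \citep{vakulenko}, and \citet{nijholt} obtain chaos in networks of stable units by choosing the coupling. Our difficulty is that weights are not free. Edge probabilities are nonnegative, and each edge acts in both directions in a ratio set by the game.

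\section{Background}

\paragraph{Game Model.} Fix $A,B\in\R^{n\times n}$ with $n\ge2$. A \emph{network} is a simple graph on $N$ agents with an assignment of roles on each edge. We write $k\to l$, and put $U_{kl}=1$, if $k$ and $l$ are neighbours and $k$ receives $A$ while $l$ receives $B$. Otherwise $U_{kl}=0$. The adjacency matrix is $G=U+U^\top$. Agent $k$ has a mixed strategy $x_k$, a private payoff $\pi_k\in\R^n$, and the reward vector
\[
r_k=\pi_k+\sum_l\,(U_{kl}A+U_{lk}B)\,x_l .
\]
With all $\pi_k=0$ this is Assumption~1 of \citet{leonte}.

\paragraph{Solution Concepts.} Let $\sigma(y)_i=e^{y_i}/\sum_je^{y_j}$. A \emph{Quantal Response Equilibrium} (QRE) at exploration rate $T>0$ is a joint strategy with $x_k=\sigma(r_k/T)$ for all $k$. One exists by Brouwer's theorem.

\paragraph{Q-Learning Dynamics.} Fully mixed strategies evolve by \citep{sc}
\[
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}-\ip{x_k}{r_k}+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}} .
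\]
Let $\Pi$ be the orthogonal projection onto $V=\{v\in\R^n:\sum_iv_i=0\}$, and put $y_k=\Pi\ln x_k$. After rescaling time by $T$, the dynamics on $V^N$ reads
\begin{equation}\tag{QLD}\label{qld}
\dot y_k=-y_k+\tfrac1T\,\Pi r_k,\qquad x_k=\sigma(y_k).
\end{equation}
Forward trajectories are bounded, and the rest points are the QRE.

\paragraph{Realising a Flow.} Let $\Phi^t$ be the flow of a vector field $X$, and let $\cW$ be a compact invariant $C^1$ submanifold without boundary. Write $D^\perp\Phi^t$ for the map induced by $D\Phi^t$ on the quotient by $T\cW$. We call $\cW$ \emph{normally attracting} if, for some $t>0$ and all $y\in\cW$,
\begin{equation}\label{eq:na}
\|D^\perp\Phi^t(y)\|<\min\bigl\{1,\ \|(D\Phi^t(y)|_{T_y\cW})^{-1}\|^{-1}\bigr\}.
\end{equation}
Such a manifold attracts a neighbourhood of itself. A \emph{stable cycle} is a normally attracting periodic orbit.

\begin{definition}[Realisation]
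A \emph{target} is a nonempty open set $\cU$ of $C^1$ vector fields on a closed smooth manifold $\cM$. We say that $X$ \emph{realises} $\cU$ if it has a normally attracting manifold $\cW$, and some smooth map from a neighbourhood of $\cW$ to $\cM$ restricts to a diffeomorphism $\cW\to\cM$ that carries $X$ to a positive constant multiple of an element of $\cU$.
\end{definition}

\paragraph{Additional Notation.} Let $\be_1,\dots,\be_n$ be the pure strategies. A \emph{switch} is a vector $\be_j-\be_i$ with $i\ne j$. Given an order on the actions, it is \emph{upward} if $j$ comes after $i$. The interaction is described by the bilinear forms
\[
a(v,v')=v^\top Av',\qquad b(v,v')=v^\top Bv'\qquad(v,v'\in V).
\]
A switch $e$ is \emph{essential} if $a(e,\cdot),b(e,\cdot)$ are not both zero and $a(\cdot,e),b(\cdot,e)$ are not both zero. In a generic game all switches are essential. Powers and $\tanh$ act on vectors coordinatewise.

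\section{A Dichotomy for Q-Learning in Graphs}

We first describe the games in which the network can do little. We then introduce the random networks and state what happens in all remaining games.

\begin{definition}[Tame Games]
The game $(A,B)$ is \emph{tame} if one of the following holds.
\begin{itemize}
\item[(T1)] \emph{Potential:} $b(f,e)=a(e,f)$ for all switches $e,f$.
\item[(T2)] \emph{Zero-sum:} $b(f,e)=-a(e,f)$ for all switches $e,f$.
\item[(T3)] \emph{Monotone rank one:} $b=a$ or $b=-a$, and $a(v,v')=\phi(v)\psi(v')$ for linear functionals such that $\phi(e)\psi(e)$ does not take both signs on switches.
\item[(T4)] \emph{Supermodular:} for some order on the actions, $a(e,f)\ge0$ and $b(e,f)\ge0$ for all essential upward switches $e,f$.
\end{itemize}
It is \emph{strictly supermodular} if the inequalities in (T4) hold strictly for all upward switches.
\end{definition}

\begin{lemma}\label{lem:tame}
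Let $(A,B)$ be tame. For every network, all private payoffs and every $T>0$, \eqref{qld} has no stable cycle. In cases (T1)--(T3) every trajectory converges to a QRE. In a strictly supermodular game, the trajectory of almost every initial condition converges to a QRE.
\end{lemma}

\paragraph{Discussion.} Conditions (T1) and (T2) ignore payoff terms that depend on only one player's action. When all switches are essential, (T4) is the usual condition of increasing differences, with one order for both roles. In (T3) each agent reacts monotonically to a single number, like a neuron in the model of \citet{hopfield}. Lemma~\ref{lem:tame} rests on known arguments. Our aim is its converse.

\paragraph{Stochastic Block Model.} A \emph{blueprint} consists of community sizes $\mu_1,\dots,\mu_C>0$ summing to one, a nonnegative $C\times C$ matrix $P$, and vectors $h_1,\dots,h_C\in V$. Divide $N$ agents into communities of sizes $N_c$ with $N_c/N\to\mu_c$. Let $T=T(N)$ satisfy
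\begin{equation}\label{eq:range}
T/\log N\to\infty,\qquad 2T\max_{c,c'}P_{cc'}\le N .
\end{equation}
Independently for each pair of agents $k\in c$ and $l\in c'$, draw $k\to l$ with probability $TP_{cc'}/N$, draw $l\to k$ with probability $TP_{c'c}/N$, and otherwise draw no edge. Agents in $c$ have private payoff $Th_c$. Expected degrees are proportional to $T$, so \eqref{eq:range} covers networks from slightly above logarithmic degree to dense.

\begin{definition}[Universal Games]
The game is \emph{universal} if for every target $\cU$ there is a blueprint such that, whenever \eqref{eq:range} holds, \eqref{qld} realises $\cU$ with probability tending to one as $N\to\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
Every bimatrix game is either tame or universal, and no game is both.
\end{theorem}

The statement concerns the finite random system, with all its agents, over an infinite time horizon.

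\begin{corollary}\label{cor:chaos}
Let the game not be tame, and let $m\ge1$. In some Stochastic Block model, with probability tending to one, \eqref{qld} has a transitive, uniformly hyperbolic attractor with $m$ expanding directions and positive topological entropy.
\end{corollary}

The next condition allows the network to supply the private payoffs itself. For $W\in\R^{n\times n}$, put $\cL_i(W)=\Pi\sum_j(W_{ij}A+W_{ji}B)\be_j$.

\begin{definition}[Anchored Games]
The game is \emph{anchored} if
\begin{itemize}
\item[(A1)] every vector in $V$ is a nonnegative combination of the vectors $\Pi A\be_j$ and $\Pi B\be_j$;
\item[(A2)] for some nonnegative $W$ and every $i$, the unique largest coordinate of $\cL_i(W)$ is the $i$th.
\end{itemize}
\end{definition}

Condition (A2) asks for a strict correlated equilibrium that uses every action, when players are not told their roles.

\begin{theorem}\label{thm:free}
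An anchored game that is not tame is universal with all private payoffs equal to zero. Lebesgue-almost every game that has a fully mixed Nash Equilibrium is anchored.
\end{theorem}

Finally, let $d(v,v')=a(v,v')+b(v',v)$, and let $\delta_*$ be the maximum of $|d(e,f)|$ over switches. Note that $\delta_*\le2\delta_I$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(i)] For every game, network and private payoffs, if $T>\delta_*\rho(G)/8$ then the QRE is unique and every trajectory of \eqref{qld} converges to it.
\item[(ii)] Suppose that the game is not tame and that $d$ is symmetric and positive or negative semidefinite. For every target and every $\epsilon>0$, the blueprint in Theorem~\ref{thm:main} can be chosen so that $T>(1-\epsilon)\,\delta_*\rho(G)/8$ with probability tending to one.
\end{itemize}
\end{theorem}

\begin{remark}
In the experiments of \citet{leonte}, roles are assigned at random. Assigning them by fair coins corresponds to a symmetric $P$. Let $\bar A=(A+B)/2$. If the game $(\bar A,\bar A)$ is not tame, then $(A,B)$ is universal with symmetric $P$; see the end of Appendix~\ref{app:main}.
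\end{remark}

\paragraph{Idea of the proof.} A strong private payoff confines a community to two actions, that is, to one switch. A path of such communities carries influence both ways, with a pair of gains $(p,q)$ fixed by the game. Paths in series multiply these pairs and paths in parallel add them, so the available pairs form a convex cone closed under products. If the cone is the whole plane, we can prescribe the two directions of influence separately. We show that a smaller cone forces the game to be supermodular, potential or of rank one. We also need a small network at the onset of instability to carry each slow variable. It fails to exist only in zero-sum and rank-one games. One rank-one family has a small cone without being tame. We cover it by embedding every flow in a gradient descent-ascent flow.

\paragraph{Implications to learning in multi-agent games.} Outside the tame classes, any guarantee for Q-Learning in this model must restrict the network, the private payoffs or the exploration rate. This holds even for weak guarantees, such as a bound on the dimension of attractors. For the games of Theorem~\ref{thm:sharp}(ii), the worst case has no intermediate regime: above the threshold there is one globally attracting equilibrium, and arbitrarily close below it every target occurs.

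\section{Examples}

\paragraph{Two-Action Games.} Up to sign there is one switch $e$. Put $p=a(e,e)$ and $q=b(e,e)$. The game is tame exactly when $|p|=|q|$ or $p,q\ge0$. The game $A=\frac p4ee^\top$, $B=\frac q4ee^\top$ is anchored whenever $p+q\neq0$: take $W=I$ if $p+q>0$, and the other permutation matrix if $p+q<0$. Hence Matching Pennies with unequal stakes ($pq<0$ and $|p|\neq|q|$) is universal without private payoffs, although Q-Learning always converges when only two agents play it \citep{lps}.

\paragraph{Cyclic Games.} Let $A,B$ be $3\times3$ circulant matrices. Identify $V$ with $\mathbb C$ by $\Pi\be_j\mapsto\omega^j$, where $\omega=\exp(2\pi\mathrm i/3)$. Then $A,B$ act as multiplication by numbers $\hat a,\hat b$, and transposition is conjugation.

\emph{The game is tame exactly when $\hat b=\pm\overline{\hat a}$.} These are cases (T1) and (T2). The form $a$ never has rank one. If $(\hat a,\hat b)\ne0$, all switches are essential. For any order, the two consecutive upward switches satisfy $a(f_1,f_1)=a(f_2,f_2)=-a(f_1,f_2)-a(f_2,f_1)$, and likewise for $b$. So (T4) forces $a=b=0$.

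\emph{The game is anchored if $|\hat a|\ne|\hat b|$.} Condition (A1) holds since $1,\omega,\omega^2$ positively span $\mathbb C$. For $W_{ij}=w_{j-i}\ge0$ we get $\cL_i(W)=\omega^i(\hat az+\hat b\bar z)$, where $z=\sum_kw_k\omega^k$ is an arbitrary complex number. As $|\hat a|\ne|\hat b|$, we can solve $\hat az+\hat b\bar z=1$, which gives (A2).

\paragraph{Network Shapley and Sato Games.} The Network Shapley game of \citet{leonte} has $\hat a=1+\beta\omega$ and $\hat b=-\beta+\bar\omega$, so $|\hat b|^2-|\hat a|^2=2\beta$. It is universal without private payoffs for every $\beta\in(0,1)$.

The Network Sato game has $\hat a=\epsilon_X+\mathrm i\sqrt3$ and $\hat b=\epsilon_Y+\mathrm i\sqrt3$. It is universal unless $\epsilon_X+\epsilon_Y=0$. It needs no private payoffs when $|\epsilon_X|\ne|\epsilon_Y|$, which includes their values $(0.5,-0.3)$. Since $A+B^\top=(\epsilon_X+\epsilon_Y)I$, Theorem~\ref{thm:sharp} applies. With private payoffs allowed, the optimal spectral condition is $T>\delta_I\rho(G)/4$.

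\section{Conclusion}

We classified bimatrix games by what Q-Learning can do when they are played on a network. Three classical classes and one rank-one family exclude stable cycles on all networks. Every other game realises all smooth dynamics in Stochastic Block models.

\paragraph{Future Work.} Our constructions are qualitative. We do not bound the number of communities, the attraction is local, and the realised motion may be slow and of small amplitude. We make no claim about typical block parameters. For supermodular games that are not strictly so, we exclude stable cycles but do not prove convergence from almost every initial condition. We also leave open the classification without private payoffs for games that are not anchored.

\appendix
\section*{Appendix}
The proofs are arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:prelim} collects tools on invariant manifolds and switches.
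\item Appendix~\ref{app:tame} proves Lemma~\ref{lem:tame}.
\item Appendix~\ref{app:cubic} shows that a class of cubic systems realises every target.
\item Appendix~\ref{app:algebra} finds the building blocks available in a game that is not tame.
\item Appendix~\ref{app:main} assembles them to prove Theorem~\ref{thm:main} and Corollary~\ref{cor:chaos}.
\item Appendix~\ref{app:rest} proves Theorems~\ref{thm:free} and~\ref{thm:sharp}.
\end{itemize}

\section{Invariant Manifolds and Switches}\label{app:prelim}

\begin{proposition}[\citealp{fenichel,hps}]\label{prop:persist}
If $\cW$ is normally attracting for $X$, then every vector field sufficiently $C^1$-close to $X$ near $\cW$ has a normally attracting manifold. This manifold tends to $\cW$ in $C^1$ as the perturbation tends to zero.
\end{proposition}

Keeping the same map to $\cM$, we see that realising $\cU$ is a $C^1$-open property.

We also use the following \emph{nesting principle}. Suppose that $\cW$ is normally attracting inside a locally invariant $C^1$ manifold $\mathcal S$, and that \eqref{eq:na} holds along $\cW$ for the quotient by $T\mathcal S$. Then $\cW$ is normally attracting in the whole space. Indeed, the right side of \eqref{eq:na} is supermultiplicative along orbits. The map $D^\perp\Phi^t$ is block triangular, and both diagonal blocks are at most $Ce^{-\lambda t}$ times that right side, for some $\lambda>0$. The remaining block is therefore at most $C'te^{-\lambda t}$ times it.

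Because the number of agents grows, we need persistence that is uniform in the dimension. Below, $C^1$ distances use the operator norm for derivatives.

\begin{definition}[Robust Realisation]\label{def:robust}
A smooth field $X$ realises $\cU$ \emph{robustly} if there are a compact set $\Omega$ and $\eta>0$ with the following property. For $u$ in any Euclidean space, every smooth field within $\eta$ of $(X(y),-u)$ in $C^1(\Omega\times\{|u|\le1\})$ realises $\cU$.
\end{definition}

Robust realisation is invariant under affine changes of $y$. By the triangle inequality, \emph{a field within $\eta/2$ of $(X(y),-u)$ again realises $\cU$ robustly}. We call this \emph{inheritance}. The next lemma is the classical slow manifold theorem, with constants independent of the dimension.

\begin{lemma}\label{lem:slow}
Let the smooth field $f_0$ on $\R^D$ realise $\cU$ on a manifold in the interior of a closed ball $Z$, and let $K\ge1$. There is $\eta>0$ such that the following holds. Let $w$ range over any Euclidean space, let $0<\kappa\le\eta$, and let the smooth system
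\[
\dot z=\kappa f(z,w),\qquad\dot w=g(z,w)
\]
satisfy, on $Z\times\{|w|\le1\}$ and for all $v$,
\begin{gather*}
\|D_wf\|\le K,\qquad\ip{D_wg\,v}{v}\le-|v|^2/K,\\
|f-f_0|+\|D_zf-Df_0\|+\|D_zg\|+|g(z,0)|\le\eta+K|w| .
\end{gather*}
Then the system realises $\cU$ robustly.
\end{lemma}

\begin{proof}
It suffices to prove realisation. Indeed, a small perturbation of the product with $\dot u=-u$ satisfies the hypotheses with fast variable $(w,u)$ and constants $2K,2\eta$, whatever the dimension of $u$.

Multiply $f$ by a fixed cutoff in $z$ that equals one near the given manifold and zero near $\partial Z$. Since $\frac d{dt}|w|\le\eta-|w|/K$, the convex set $Z\times\{|w|\le2K\eta\}$ is forward invariant. On it, $\|D_zg\|\le\eta':=(1+2K^2)\eta$. Differences of solutions in this set, and solutions of the variational equation, satisfy
\[
\Bigl|\frac d{dt}\delta z\Bigr|\le K'\kappa(|\delta z|+|\delta w|),\qquad\frac d{dt}|\delta w|\le-\frac{|\delta w|}K+\eta'|\delta z|,
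\]
where $K'$ depends only on $f_0$, $Z$, $K$ and the cutoff. Take $\eta$ so small that $\ell:=2K\eta'\le1$ and $2K'\kappa<1/(2K)$. Inside the cone $|\delta w|\le\ell|\delta z|$, the logarithmic rate of change of $|\delta z|$ is at most $2K'\kappa$ in absolute value. On its boundary and outside it, $|\delta w|$ decays at rate at least $1/(2K)$. So the cone is forward invariant.

It follows that the time-$t$ image of $Z\times\{0\}$ is an $\ell$-Lipschitz graph. It lies over all of $Z$, because the induced map of $Z$ fixes $\partial Z$. Two solutions with the same $z$ at time $t$ differ by a vector outside the cone at all earlier times, so they are within $4K\eta e^{-t/(2K)}$. The graphs therefore converge uniformly to an invariant $\ell$-Lipschitz graph $w=\Psi(z)$, with $|\Psi|\le2K\eta$.

Fix an interior point of this graph. Any limit of secants there stays in the cone under the backward linearised flow, and so grows at most like $e^{2K'\kappa|t|}$. Vectors with such growth form a subspace. It contains no nonzero vector $(0,\delta w)$, since these grow at least like $e^{|t|/(2K)}$. Hence $\Psi$ is differentiable, with this subspace as tangent space. Staying in the cone is a closed condition, so $\Psi$ is $C^1$.

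Near the given manifold, $f(z,\Psi(z))$ is within $O(\eta)$ of $f_0$ in $C^1$, so it realises $\cU$ for small $\eta$. The normal component $v=\delta w-D\Psi\,\delta z$ obeys $\dot v=(D_wg-\kappa D\Psi D_wf)v$. For small $\eta$ it decays at rate at least $1/(2K)>2K'\kappa$. The nesting principle completes the proof.
\end{proof}

\begin{lemma}\label{lem:switch}
(a) A quadratic form on $V$ that vanishes on all switches is zero. In particular, any two nonzero linear functionals are both nonzero on some switch.

(b) If $e,e'$ are essential, there is an essential $f$ with $(a(e,f),b(e,f))\ne0$ and $(a(f,e'),b(f,e'))\ne0$.
\end{lemma}

\begin{proof}
The switches $\be_i-\be_n$ form a basis of $V$ and their differences are switches, so the first claim follows by polarisation. For the second, apply it to the product of the functionals. For (b), take a nonzero functional among $a(e,\cdot),b(e,\cdot)$ and one among $a(\cdot,e'),b(\cdot,e')$. A switch on which both are nonzero is essential.
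\end{proof}

Finally, for any order on the actions and $x=\sigma(y)$,
\begin{equation}\label{eq:cov}
D\sigma(y)=\sum_{i<j}x_ix_j(\be_j-\be_i)(\be_j-\be_i)^\top .
\end{equation}

\section{Proof of Lemma~\ref{lem:tame}}\label{app:tame}

We use \L ojasiewicz's theorem in this form \citep[Theorem~2.2]{ama}: a bounded $C^1$ curve $\xi(t)$ converges if $-\frac d{dt}\cV(\xi)\ge c_0(|\nabla\cV(\xi)|^2+|\dot\xi|^2)$ for a real analytic $\cV$ and some $c_0>0$.

\paragraph{Case (T1).} Here $\Pi Bx-\Pi A^\top x$ is constant on the simplex. After changing the private payoffs we may assume $B=A^\top$. Put
\[
\cV(y)=\sum_k\ip{x_k}{\ln x_k}-\frac1T\Bigl(\sum_k\ip{\pi_k}{x_k}+\sum_{k\to l}x_k^\top Ax_l\Bigr).
\]
Then $\nabla_{y_k}\cV=-D\sigma(y_k)\dot y_k$. On bounded sets $D\sigma$ is uniformly positive definite on $V$, so every trajectory converges.

\paragraph{Case (T2).} This is Theorem~\ref{thm:sharp}(i) with $\delta_*=0$, which is proved directly in Appendix~\ref{app:rest}.

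\paragraph{Case (T3).} We may assume $\phi,\psi\ne0$, and we identify them with vectors in $V$. Then
\[
\dot y_k=-y_k+\tilde h_k+\phi\sum_l\Theta_{kl}\ip{\psi}{x_l},
\]
where $\tilde h_k$ is constant and $\Theta=(U\pm U^\top)/T$. Changing the signs of $\psi$ and $\Theta$ if necessary, assume $\phi(e)\psi(e)\ge0$ on switches. By \eqref{eq:cov} and Lemma~\ref{lem:switch}(a), the function $\gamma_k(s)=\ip{\psi}{\sigma(\tilde h_k+s\phi)}$ has $\gamma_k'>0$. Every trajectory has the form $y_k=\tilde h_k+s_k\phi+\tau v_k$, with $\tau=e^{-t}$, $v_k$ constant and $s$ bounded. It satisfies $\dot s=-s+\Theta\gamma(s)+O(\tau)$.

If $\Theta$ is symmetric, put $\cV=\sum_k\int_0^{s_k}\xi\gamma_k'(\xi)\,d\xi-\frac12\ip{\gamma}{\Theta\gamma}+C\tau^2$. Then $\partial\cV/\partial s_k=\gamma_k'\cdot(s-\Theta\gamma)_k$. For large $C$ we get $-\dot\cV\ge c_0(|s-\Theta\gamma|^2+\tau^2)$, so $(s,\tau)$ converges.

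If $\Theta$ is antisymmetric, take a solution of $s^*=\Theta\gamma(s^*)$, which exists by Brouwer's theorem. Put $\cV=\sum_k\int_{s_k^*}^{s_k}(\gamma_k(\xi)-\gamma_k(s_k^*))\,d\xi$. Then $\dot\cV=-\ip{\gamma(s)-\gamma(s^*)}{s-s^*}+O(\tau)\le-c_0\cV+O(\tau)$, so $s\to s^*$.

\paragraph{Case (T4).} Let $V_0=\Pi AV+\Pi BV$. The variational equation is
\begin{equation}\label{eq:var}
\dot v_k=-v_k+\frac1T\sum_l\Pi(U_{kl}A+U_{lk}B)\,D\sigma(y_l)\,v_l .
\end{equation}
It preserves $V_0^N$. On this subspace only essential switches contribute through \eqref{eq:cov}, since any other switch is orthogonal to $V_0$ or is killed by both $\Pi A$ and $\Pi B$. So the numbers $\ip f{v_k}$, with $f$ essential and upward, obey a linear system with nonnegative off-diagonal coefficients. The set $\mathcal K\subset V_0^N$ on which they are all nonnegative is thus forward invariant. It has nonempty interior in $V_0^N$: by Lemma~\ref{lem:switch}(b), they are all positive when each $v_k$ is the sum of $\Pi(A+B)f$ over these $f$.

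Suppose that $y(t)$ is a stable cycle. The velocity $\dot y$ is a periodic solution of \eqref{eq:var}. Modulo $V_0^N$ it decays, so it lies in $V_0^N$. Powers of the monodromy matrix converge to a projection onto the line through $\dot y(0)$. This projection is nonzero somewhere in $\mathcal K$, so one of $\pm\dot y(t)$ lies in $\mathcal K$ for all $t\ge0$. Each $\ip f{y_k}$ with $f$ essential is then monotone and periodic, hence constant. Now \eqref{eq:var} gives $\ddot y=-\dot y$, which is impossible on a cycle.

Finally, let the game be strictly supermodular. The conclusion is in the spirit of \citet{hirsch}, and we give a direct proof. We may assume that the network is connected and $N\ge2$. In the coordinates $u_{ki}=y_{k,i+1}-y_{ki}$, the Jacobian is irreducible with nonnegative off-diagonal entries. So $D\Phi^t$ has positive entries for $t>0$. On a box, $\Phi^t$ is bounded uniformly in $t\ge0$, and hence so is the integral of each entry of $D\Phi^t$. By Markov's inequality and the Borel--Cantelli lemma, almost every initial point has $\|D\Phi^m\|=O(m^2)$ for integers $m\to\infty$.

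Along its trajectory, the time-one Jacobians have entries in a compact subset of $(0,\infty)$. Such matrices uniformly contract Hilbert's projective metric \citep{birkhoff}. Apply this to the vectors $\mathbf 1$ and $\dot u(0)+C\mathbf 1$, with $C$ large. It shows that the coordinatewise ratios of $\dot u(m)$ to $D\Phi^m\mathbf 1$ converge exponentially fast to a common limit. If the limit is nonzero, the trajectory is eventually monotone. If it is zero, $\dot u$ decays exponentially. In both cases the trajectory converges. \qed

\section{Cubic Networks}\label{app:cubic}

\begin{lemma}\label{lem:cubic}
Every target is realised by a system
\begin{equation}\label{eq:cubic}
\dot z=\theta+Hz-z^3,\qquad z\in\R^D,
\end{equation}
in which $m_iH_{ij}=m_jH_{ji}$ for some nonzero real numbers $m_1,\dots,m_D$.
\end{lemma}

The $m_i$ may have either sign. This symmetry is needed only in case (b) of Lemma~\ref{lem:structure}, and Steps 2 and 3 serve only to obtain it.

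\begin{proof}
\emph{Step 1: a field on Euclidean space.} Take a smooth $F\in\cU$ and embed $\cM$ in $\R^k$. Near $\cM$, let $\bar x$ be the point of $\cM$ closest to $x$, and put $F_1(x)=F(\bar x)-K_1(x-\bar x)$. For large $K_1$ this realises $\cU$. Extend $F_1$ smoothly so that it equals $-x$ far away. Subtract a small regular value, and then replace the field by its linearisation in a tiny ball around each zero, using a cutoff. These changes are $C^1$-small. So we may assume that $F_1$ realises $\cU$, has finitely many zeros, and is affine near each of them.

\emph{Step 2: an indefinite gradient structure.} For large $K_2$, the field $X(x,u)=(F_1(x),-K_2u)$ on $\R^{2k}$ realises $\cU$ on a manifold $\cW\subset\{u=0\}$. We construct a smooth function $L$ and a symmetric matrix field $Q$, invertible on $\{u=0\}$, with $QX=\nabla L$.

If a field $v$ vanishes near the zeros of a field $Y$, then
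\[
S[v,Y]=\frac{vY^\top+Yv^\top}{|Y|^2}-\frac{\ip vY\,YY^\top}{|Y|^4}
\]
is smooth and symmetric, and $S[v,Y]\,Y=v$. For every real square matrix $M$ there is an invertible symmetric $Q_*$ with $Q_*M$ symmetric \citep{tz}. So near each zero of $F_1$ we have $Q_*F_1=\nabla L_0$, with $Q_*$ constant and invertible and $L_0$ quadratic. Extend $Q_*$ (symmetric) and $L_0$ smoothly to $\R^k$, and put $Q_0=Q_*+S[\nabla L_0-Q_*F_1,F_1]$. Then $Q_0F_1=\nabla L_0$ everywhere, and $Q_0$ is locally constant and invertible on a neighbourhood $O$ of the zeros.

Choose a smooth $\chi(x)$ that vanishes near the zeros and is positive outside $O$. Put
\[
L=L_0+\chi\ip u{F_1}+\frac{K_2}2u^\top Q_0u,\qquad
\hat Q=\begin{pmatrix}Q_0&\chi I\\\chi I&-Q_0\end{pmatrix}.
\]
The matrix $\hat Q^2$ is block diagonal with blocks $Q_0^2+\chi^2I$, so $\hat Q$ is invertible. We have $\hat QX=(\nabla L_0-K_2\chi u,\ \chi F_1+K_2Q_0u)$. Hence $v=\nabla L-\hat QX$ vanishes on $\{u=0\}$ and near the zeros of $X$. The field $Q=\hat Q+S[v,X]$ has the required properties.

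\emph{Step 3: a flat metric.} This is an elementary case of isometric embedding for indefinite metrics; compare \citet{greene}. Write $Q=\sum_\alpha s_\alpha\,dt_\alpha^2$, where the $s_\alpha$ are smooth and the $t_\alpha$ run over sums of two, possibly equal, coordinates. We have $s\,dt^2=d(st)\,dt-ds\,d(t^2/2)$, and a product of two differentials is a difference of two squares of differentials. So $Q=D\iota^\top E\,D\iota$ for a smooth map $\iota$ and a diagonal matrix $E$ with entries $\pm1$. Each $t_\alpha$ is a linear function of $\iota$, so $\iota$ is an embedding.

Since $Q$ is invertible near $\cW$, each point near $\iota(\cW)$ is uniquely $\zeta=\iota(\xi)+\nu$, with $\nu$ small and $E$-orthogonal to the image of $D\iota(\xi)$. Put $\hat L(\zeta)=L(\xi)-\frac{K_3}2\nu^\top E\nu$. As $\nu^\top E\,d\nu=\nu^\top E\,d\zeta$, we get
\[
E\nabla\hat L=E\nabla(L\circ\xi)-K_3\nu .
\]
On $\{\nu=0\}$ this equals $D\iota\,X$, because the two have the same $E$-products with all tangent and normal vectors. The last term multiplies the linearised flow normal to $\{\nu=0\}$ by $e^{-K_3t}$. By the nesting principle, $E\nabla\hat L$ realises $\cU$ for large $K_3$. Extend $\hat L$ to the whole space by a cutoff.

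\emph{Step 4: the cubic form.} Let $\gamma$ be the inverse of $w\mapsto w+w^3$, and let $\tilde\gamma$ be a primitive of $\gamma$. Since $\tilde\gamma$ is smooth and not a polynomial, finite sums $\sum_jc_j\tilde\gamma(\ip{\beta_j}\zeta+\theta_j)$ are dense in $C^2$ on compact sets \citep[Theorem~4.1]{pinkus}. Approximating $\hat L$, we find a field
\[
f_0(\zeta)=E\sum_jc_j\beta_j\,\gamma(\ip{\beta_j}\zeta+\theta_j),\qquad c_j\ne0,
\]
that realises $\cU$. Consider
\[
\dot\zeta=\kappa E\sum_jc_j\beta_jw_j-\kappa^2\zeta^3,\qquad
\dot w_j=\ip{\beta_j}\zeta+\theta_j-w_j-w_j^3 .
\]
Use the fast variables $v_j=w_j-\gamma_j$, where $\gamma_j=\gamma(\ip{\beta_j}\zeta+\theta_j)$. Then $\dot\zeta=\kappa(f_0+E\sum_jc_j\beta_jv_j-\kappa\zeta^3)$ and $\dot v_j=-v_j-(v_j+\gamma_j)^3+\gamma_j^3+O(\kappa)$, with the error in $C^1$ on bounded sets. Lemma~\ref{lem:slow} applies for small $\kappa$.

In the variables $(\kappa\zeta,w)$ the system has the form \eqref{eq:cubic}. Its off-diagonal coefficients are $\kappa^2E_{ii}c_j\beta_{ji}$, for $w_j$ in the equation of $\kappa\zeta_i$, and $\beta_{ji}/\kappa$, for $\kappa\zeta_i$ in the equation of $w_j$. The symmetry holds with weight $E_{ii}$ for $\kappa\zeta_i$ and $\kappa^3c_j$ for $w_j$.
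\end{proof}

\section{Gains and Modules}\label{app:algebra}

From any switch $e$ to any switch $f$, possibly equal to $e$, there are two \emph{links}, one for each assignment of roles. Their \emph{gains} are
\[
(a(e,f),\,b(f,e))\qquad\text{and}\qquad(b(e,f),\,a(f,e)).
\]
A \emph{walk} is a nonempty sequence of consecutive links. Its gain $(p,q)$ is the coordinatewise product of their gains, and the reversed walk has gain $(q,p)$. Let $\Gamma(e,f)\subset\R^2$ be the set of nonnegative combinations of gains of walks from $e$ to $f$.

Give each of $C$ communities a size $\mu_c>0$ and a switch $e_c$, called its \emph{type}. A $C\times C$ matrix $J$ with zero diagonal is \emph{admissible} if, for all $c\ne c'$, the pair $(\mu_cJ_{cc'},\mu_{c'}J_{c'c})$ is a nonnegative combination of the gains of the two links from $e_c$ to $e_{c'}$. Writing the two coefficients as $\frac14\mu_c\mu_{c'}P_{cc'}$ and $\frac14\mu_c\mu_{c'}P_{c'c}$, this says
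\begin{equation}\label{eq:J}
J_{cc'}=\tfrac14\mu_{c'}\bigl(P_{cc'}\,a(e_c,e_{c'})+P_{c'c}\,b(e_c,e_{c'})\bigr),\qquad P\ge0,\quad P_{cc}=0.
\end{equation}

\begin{definition}[Module]
A \emph{module} is a matrix that is admissible for equal sizes and satisfies the following. The eigenvalue $1$ is algebraically simple, and all other eigenvalues have real part less than $1$. The left and right eigenvectors $\bl,\br$ for $1$ can be chosen with $\bl_k\br_k>0$ for every $k$. The first community is the \emph{port}, and its type is the type of the module.
\end{definition}

The common size can be any positive number. The first row and column of a module are nonzero, so its type is essential.

\begin{lemma}\label{lem:module}
If a link from $e$ has $pq>0$, there is a module of type $e$. If there is no module at all, then every link has $pq\le0$ and every closed walk of length $m$ has $q=(-1)^mp$.
\end{lemma}

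\begin{proof}
For the first claim take $(pq)^{-1/2}\left(\begin{smallmatrix}0&p\\q&0\end{smallmatrix}\right)$, which has eigenvalues $\pm1$ and $\bl_1\br_1=\bl_2\br_2$.

Now let all links have $pq\le0$. A closed walk of length $m$ has $(-1)^mpq\ge0$, so it suffices to build a module from a closed walk with $|p|\ne|q|$. By reversing the walk if necessary and repeating it four times, we may assume $p>|q|$ and $m\ge4$. Let $(p_k,q_k)$ be the gains of its links. For $t_k>0$, form the ring $J_{k,k+1}=t_kp_k$, $J_{k+1,k}=t_kq_k$, with indices modulo $m$. Put $\lambda=(\prod_kt_kp_k)^{1/m}>0$. A real diagonal similarity turns these entries into $\lambda$ and $t_k^2p_kq_k/\lambda$, and preserves the products $\bl_k\br_k$.

If $q\ne0$, take $t_k=|p_kq_k|^{-1/2}$. Then $\lambda>1$ and the matrix is $\lambda\mathsf S-\lambda^{-1}\mathsf S^{-1}$, where $\mathsf S$ is the cyclic shift. Its eigenvalues have real parts $(\lambda-\lambda^{-1})\cos(2\pi j/m)$, and the eigenvectors for $j=0$ are constant. If some $q_k=0$, take all other $t_j$ small and choose $t_k$ so that $\lambda=1$. The matrix is then close to $\mathsf S$. In both cases the rightmost eigenvalue is positive and simple, with $\bl_j\br_j>0$ for all $j$. Dividing by this eigenvalue gives a module.
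\end{proof}

\begin{lemma}\label{lem:rigid}
Let $s\in\{1,-1\}$, and suppose that every closed walk of length $m$ has $q=s^mp$. Then either $b(v',v)=s\,a(v,v')$ for all $v,v'$, or $b=sa$ and $a$ has rank one.
\end{lemma}

\begin{proof}
Put $a'(x,y)=s\,b(y,x)$. By hypothesis, each of
\[
a(x,x),\qquad a(x,y)a(y,x),\qquad a(x,y)a(y,z)a(z,x)
\]
is unchanged on switches when $a$ is replaced by $a'$. Each is a quadratic form in every argument separately, so by Lemma~\ref{lem:switch}(a) the same holds on all of $V$. The first two identities show that $a'(x,y),a'(y,x)$ have the same sum and product as $a(x,y),a(y,x)$. Thus
\[
\bigl(a'(x,y)-a(x,y)\bigr)\bigl(a'(x,y)-a(y,x)\bigr)=0
\]
as a polynomial, and one factor vanishes identically. If it is the first, we are done. Otherwise $b=sa$, and the third identity reads
\[
a(x,y)a(y,z)a(z,x)=a(y,x)a(z,y)a(x,z).
\]
A bilinear form of rank at least two is an irreducible polynomial. In that case unique factorisation gives $a(y,x)=\lambda a(x,y)$ for a real $\lambda$ with $\lambda^3=1$. So $a$ is symmetric and the first factor vanishes after all. It also vanishes if $a=0$.
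\end{proof}

\begin{lemma}\label{lem:structure}
A game that is not tame has a module, and one of the following holds.
\begin{itemize}
\item[(a)] $\Gamma(e,e)=\R^2$ for the type $e$ of every module.
\item[(b)] $a(v,v')=b(v,v')=\phi(v)\psi(v')$, where $\phi(e)\psi(e)$ takes both signs on switches.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that there is no module. By Lemmas~\ref{lem:module} and~\ref{lem:rigid}, either (T2) holds, or $b=-a$ with $a(v,v')=\phi(v)\psi(v')$. In the latter case, $pq\le0$ on links says that $\phi(e)\psi(e)\cdot\phi(f)\psi(f)\ge0$ for all switches, which is (T3). So a module exists.

Suppose that (a) fails for a module of type $e_*$. The cone $\Gamma=\Gamma(e_*,e_*)$ is closed under coordinatewise products and under exchange of coordinates. There are two cases.

\emph{Case 1: every closed walk at $e_*$ has $p\ge0$.} Call an essential switch $f$ \emph{positive} if some walk from $e_*$ to $f$ has $p>0$. By Lemma~\ref{lem:switch}(b), there are walks with $p\ne0$ from $e_*$ to $f$ and from $f$ to $e_*$. Replacing an endpoint $f$ by $-f$ changes the sign of $p$. Hence exactly one of $\pm f$ is positive, and a positive $f$ has a walk back to $e_*$ with $p>0$. For positive $e,f$, walk from $e_*$ to $e$, take a link to $f$, and return. This gives $a(e,f),b(e,f)\ge0$.

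Let $v_*$ be the sum of $(A+B)f$ over positive $f$. By Lemma~\ref{lem:switch}(b), $\ip e{v_*}>0$ for every positive $e$. Order the actions by the coordinates of $v_*$, breaking ties arbitrarily. The essential upward switches are then the positive ones, so (T4) holds, a contradiction.

\emph{Case 2: some closed walk at $e_*$ has $p<0$.} Either the sum (if $q\le0$) or the product (if $q>0$) of $(p,q)$ and $(q,p)$ is a negative multiple of $(1,1)$. Squaring, we see that $\Gamma$ contains the whole diagonal. A point off the diagonal and its reflection would then give $\Gamma=\R^2$. So all closed walks at $e_*$ have $p=q$.

Now take any closed walk with gain $(p,q)\ne0$. Its base $f$ is essential. Take walks from $e_*$ to $f$ and back, with gains $(p_1,q_1)$ and $(p_2,q_2)$ and $p_1p_2\ne0$. Then $p_1p_2=q_1q_2$ and $p_1pp_2=q_1qq_2$, so $p=q$. Lemma~\ref{lem:rigid} applies with $s=1$. Since (T1) and (T3) fail, (b) holds.
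\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We pass from a cubic system to a system with admissible weights, then to a blueprint, and finally to the random network.

\begin{lemma}\label{lem:wire}
Let \eqref{eq:cubic} realise $\cU$. Suppose that there are modules $J^1,\dots,J^D$ of types $e_1,\dots,e_D$, and numbers $\nu_i>0$, such that
\begin{equation}\label{eq:cone}
(\nu_iH_{ij},\nu_jH_{ji})\in\Gamma(e_i,e_j)\qquad\text{for all }i<j .
\end{equation}
Then, for some admissible $J$ and some $\vartheta$, the system
\begin{equation}\label{eq:binary}
\dot s=-s+\vartheta+J\tanh s
\end{equation}
realises $\cU$ robustly. The sizes can be held fixed while the coefficients $P$ in \eqref{eq:J} are taken arbitrarily close to those of the disjoint union of the modules and some isolated communities.
\end{lemma}

\begin{proof}
Normalise the eigenvectors of $J^i$ so that $\ip{\bl^i}{\br^i}=1$, $\sum_k\bl^i_k(\br^i_k)^3=3$ and $\br^i_1>0$. Give its communities size $\mu_i=\nu_i\bl_1^i/\br_1^i$. All limits below are as $\kappa\downarrow0$.

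\emph{Step 1: wires.} Write each pair in \eqref{eq:cone} as a positive combination of gains of walks. For each walk used, of length $m$ and gain $(p,q)$, join ports $i$ and $j$ by a path through $m-1$ new \emph{relay} communities. The relays have size one and the types visited by the walk. Give every link of this path the same small coefficient $t$.

Let $J_{\mathrm{pp}},J_{\mathrm{pr}},J_{\mathrm{rp}},J_{\mathrm{rr}}$ be the resulting blocks between ports and relays. The effective coupling between ports is the $D\times D$ matrix
\[
S=J_{\mathrm{pp}}+J_{\mathrm{pr}}(I-J_{\mathrm{rr}})^{-1}J_{\mathrm{rp}} .
\]
Distinct paths contribute additively. The relay block $J'$ of one path is tridiagonal. By Cramer's rule, the path contributes exactly $t^m(p,q)/\det(I-J')$ to $(\mu_iS_{ij},\mu_jS_{ji})$, and nothing to the other off-diagonal entries. The factor $t^m/\det(I-J')$ takes all small positive values. So we can choose the coefficients $t\to0$ of the paths such that
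\[
S_{ij}=\kappa H_{ij}/(\bl_1^i\br_1^j)\qquad(i\ne j).
\]
The diagonal entries $S_{ii}$ tend to zero, though possibly more slowly than $\kappa$.

\emph{Step 2: cancelling the diagonal.} Put $\xi_i=S_{ii}-\kappa H_{ii}/(\bl_1^i\br_1^i)\to0$. Add $\xi_i$ to the $(1,1)$ entry of $\tau_iJ^i$. By the implicit function theorem there are $\tau_i\to1$ for which this matrix has eigenvalue $1$. Its eigenvector $\tilde\br^i$, normalised by $\tilde\br_1^i=\br_1^i$, tends to $\br^i$. Let $J$ consist of the blocks $\tau_iJ^i$ and the paths. It is admissible and tends to $J_0=J^1\oplus\dots\oplus J^D\oplus0$.

Define a matrix $R$ with $D$ columns. Column $j$ equals $\tilde\br^j$ on module $j$ and zero on the other modules. Its relay entries are chosen so that the relay rows of $(J-I)R$ vanish. Then $(J-I)R$ vanishes outside the port rows, and
\begin{equation}\label{eq:exact}
[(J-I)R]_{\text{port }i,\;j}=\kappa H_{ij}/\bl_1^i .
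\end{equation}
Indeed, this entry is $S_{ij}\br_1^j$ for $i\ne j$, and $(S_{jj}-\xi_j)\br^j_1$ for $i=j$. Also, $R$ tends to the matrix $R_0$ with columns $\br^j$, extended by zero.

\emph{Step 3: reduction.} Exactly $D$ eigenvalues of $J$ tend to $1$. Let $Y$ be the invariant subspace belonging to the others. It converges to the corresponding subspace of $J_0$, on which all eigenvalues of $J_0-I$ have negative real part. So, in a fixed inner product and for all small $\kappa$, we have $\ip{(J-I)w}w\le-c_0|w|^2$ on $Y$, with $c_0>0$. Define $\Lambda$ by $\Lambda R=I$ and $\Lambda|_Y=0$. It tends to the matrix $\Lambda_0$ with rows $\bl^i$, which satisfies $\Lambda_0J_0=\Lambda_0$. By \eqref{eq:exact}, $\Lambda(J-I)R=\kappa(H+o(1))$.

Put $\vartheta=\kappa^{3/2}R\theta$ and $s=\sqrt\kappa\,(Rz+w)$, with $w\in Y$. Expanding $\tanh$ turns \eqref{eq:binary} into
\[
R\dot z+\dot w=(J-I)w+(J-I)Rz+\kappa R\theta-\tfrac\kappa3J(Rz+w)^3+O(\kappa^2).
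\]
Hence, with errors in $C^1$ on bounded sets,
\[
\dot z=\kappa\bigl(\theta+Hz-\tfrac13\Lambda_0(R_0z+w)^3+o(1)\bigr),\qquad\dot w=(J-I)w+O(\kappa).
\]
Our normalisation gives $\frac13\Lambda_0(R_0z)^3=z^3$. Lemma~\ref{lem:slow} applies, with $K$ independent of $\kappa$.
\end{proof}

The \emph{community equation} of a blueprint is the system on $V^C$
\begin{equation}\label{eq:comm}
\dot y_c=-y_c+h_c+\sum_{c'}\mu_{c'}\,\Pi(P_{cc'}A+P_{c'c}B)\,\sigma(y_{c'}).
\end{equation}
It is unchanged when $(\mu,P)$ is replaced by $(t\mu,P/t)$. We may therefore normalise the sizes at the end.

\begin{lemma}\label{lem:comm}
If \eqref{eq:binary} realises $\cU$ robustly and $J$ is given by \eqref{eq:J}, then for some $h$ so does \eqref{eq:comm}, with the same $\mu$ and $P$.
\end{lemma}

\begin{proof}
If $e_c=\be_j-\be_i$, let $o_c=(\be_i+\be_j)/2$. Put $h_c=\tilde h_c+\lambda\Pi o_c$, $y_c=\tilde y_c+\lambda\Pi o_c$ and $s_c=\frac12\ip{e_c}{\tilde y_c}$. As $\lambda\to\infty$, we have $\sigma(y_c)\to o_c+\frac12\tanh(s_c)\,e_c$ in $C^1$ on bounded sets of $\tilde y_c$. In the limiting system $s$ obeys \eqref{eq:binary}, and we can choose $\tilde h$ to obtain the given $\vartheta$. Complete $s$ to linear coordinates $(s,v)$ for $\tilde y$. In the limit, $\dot v=-v+g(s)$ for a smooth $g$. With $u=\epsilon v$ this becomes $\dot u=-u+\epsilon g(s)$. Choose $\epsilon$ small and then $\lambda$ large, and apply inheritance.
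\end{proof}

\begin{lemma}\label{lem:random}
If \eqref{eq:comm} realises $\cU$ robustly and \eqref{eq:range} holds, then \eqref{qld} on the corresponding Stochastic Block model realises $\cU$ with probability tending to one. Moreover, $\rho(G)/T$ converges in probability to the spectral radius of the matrix with entries $\mu_{c'}(P_{cc'}+P_{c'c})$.
\end{lemma}

\begin{proof}
As in \citet{leonte}, we use the matrix Bernstein inequality \citep[Theorem~1.6]{tropp}. Let $Z_i$ be independent centred $N\times N$ matrices of norm at most one, and let $\sum_i\mathbb EZ_iZ_i^\top$ and $\sum_i\mathbb EZ_i^\top Z_i$ have norm at most $v$. Then $\mathbb P(\|\sum_iZ_i\|\ge t)\le2N\exp(-t^2/(2v+2t/3))$.

Write $U-\mathbb EU$ as a sum over pairs of agents. The two variance matrices are diagonal, and we can take $v=T\max P_{cc'}$. With probability tending to one, $\|U-\mathbb EU\|=O(\sqrt{T\log N})=o(T)$. Put $\bar U_{kl}=\mu_{c'}P_{cc'}/N_{c'}$ for $k\in c$ and $l\in c'$. The matrix $\mathbb EU/T-\bar U$ has entries $o(1/N)$ off the diagonal and $O(1/N)$ on it. So $\|U/T-\bar U\|\to0$ in probability, which proves the second claim.

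Give $V^N$ the norm $|y|^2=\frac1N\sum_k|y_k|^2$. For $\epsilon>0$, write $y_k=\bar y_c+\epsilon u_k$ for $k\in c$, where $u$ has mean zero on each community. First replace $U/T$ by $\bar U$ in \eqref{qld}. Then $\dot u=-u$ exactly. The variable $\bar y$ obeys \eqref{eq:comm}, except that $\sigma(\bar y_{c'})$ is replaced by the average of $\sigma(\bar y_{c'}+\epsilon u_l)$ over $l\in c'$. The first two derivatives of $\sigma$ are bounded. By the Cauchy--Schwarz inequality, this replacement changes the field by $O(\epsilon)$ in $C^1$ on $\{|u|\le1\}$, uniformly in $N$.

In our norm, the map $y\mapsto(\sigma(y_k))_k$ and its derivative are bounded by one. Restoring $U/T$ therefore changes the field, in the coordinates $(\bar y,u)$, by $O(\|U/T-\bar U\|/\epsilon)$ in $C^1$. Fix $\epsilon$ small, let $N\to\infty$, and apply Definition~\ref{def:robust}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
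A tame game has no stable cycle by Lemma~\ref{lem:tame}. So it cannot realise the target of nonvanishing fields on the circle, and it is not universal.

Now let the game not be tame, and let $\cU$ be a target. Take $H$ and $m_i$ from Lemma~\ref{lem:cubic}. By Lemmas~\ref{lem:wire}, \ref{lem:comm} and~\ref{lem:random}, it remains to find modules satisfying \eqref{eq:cone}. In case (a) of Lemma~\ref{lem:structure}, take $D$ copies of any module and $\nu_i=1$.

In case (b), choose switches $e_+$ and $e_-$ on which $\phi\psi$ is positive and negative respectively. A link from either one to itself has $pq>0$, so both are types of modules. Let $e_i=e_+$ if $m_i>0$, and $e_i=e_-$ otherwise. Put $\nu_i=m_i\phi(e_i)/\psi(e_i)>0$. Since $m_iH_{ij}=m_jH_{ji}$,
\[
(\nu_iH_{ij},\nu_jH_{ji})=\frac{m_iH_{ij}}{\psi(e_i)\psi(e_j)}\,\bigl(\phi(e_i)\psi(e_j),\ \phi(e_j)\psi(e_i)\bigr).
\]
The pair on the right is the gain of a link from $e_i$ to $e_j$. The walk $e_i,e_-,e_j$ has this gain multiplied by $\phi(e_-)\psi(e_-)<0$. So all its real multiples lie in $\Gamma(e_i,e_j)$.
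\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chaos}]
Suspend the product of $m$ copies of a hyperbolic automorphism of the two-torus. This is a transitive Anosov flow with $m$ expanding directions and positive entropy. Every $C^1$-close flow is Anosov and orbit equivalent to it \citep[Chapters~17--18]{kh}, and so has the same properties. Take $\cU$ to be such a neighbourhood. The normal directions of $\cW$ contract, so $\cW$ is a hyperbolic attractor.
\end{proof}

For the Remark after Theorem~\ref{thm:sharp}, note that \eqref{eq:comm} for the game $(\bar A,\bar A)$ with matrix $P$ coincides with \eqref{eq:comm} for $(A,B)$ with matrix $(P+P^\top)/2$. Apply Lemma~\ref{lem:random} to the latter.

\section{Proofs of Theorems~\ref{thm:free} and~\ref{thm:sharp}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Appendix~\ref{app:main}, some community equation realises $\cU$ robustly. Using (A1), write $h_c=\Pi\sum_j(\alpha_{cj}A+\beta_{cj}B)\be_j$ with nonnegative coefficients. Remove all private payoffs, and add one new community of size $\bar\mu$ for each action. With $W$ from (A2), put
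\[
P_{ij}=\lambda W_{ij}/\bar\mu,\qquad P_{cj}=\alpha_{cj}/\bar\mu,\qquad P_{jc}=\beta_{cj}/\bar\mu
\]
for new communities $i,j$ and old communities $c$. Let $u_j=y_j-\lambda\cL_j(W)$. By (A2), $\sigma(y_j)-\be_j=O(e^{-c_0\lambda})$ in $C^1$ on $\{|u|\le1\}$, for some $c_0>0$. So the old communities obey their original equation up to an error of that size, while
\[
\dot u=-u+O(\lambda e^{-c_0\lambda})+O(1/\bar\mu)
\]
in $C^1$. For large $\lambda$ and $\bar\mu$, inheritance and Lemma~\ref{lem:random} give the first claim.

For the second, consider the linear map $\cL=(\cL_1,\dots,\cL_n):\R^{n\times n}\to V^n$. It is onto when $A=I$ and $B=0$. Its minors are polynomials in $(A,B)$, so it is onto for almost every game. Suppose that the game also has a fully mixed Nash Equilibrium $(x,x')$, so that $\Pi Ax'=\Pi Bx=0$. The matrix $W^0=x(x')^\top$ has positive entries and $\cL(W^0)=0$. Adding a large multiple of $W^0$ shows that every element of $V^n$ is the image of a nonnegative matrix. This gives both (A1) and (A2).
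\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $x^*$ be a QRE. Put $v_k=x_k-x_k^*$ and $\cV=\sum_k\mathrm{KL}(x_k^*\,\|\,x_k)$. Then
\[
\dot\cV=\sum_k\ip{v_k}{\dot y_k}=-\sum_k\ip{v_k}{\ln x_k-\ln x_k^*}+\frac1T\sum_{k\to l}d(v_k,v_l).
\]
Pinsker's inequality, applied in both directions, gives $\ip{v_k}{\ln x_k-\ln x_k^*}\ge\|v_k\|_1^2$. Each $v\in V$ is $\|v\|_1/2$ times a convex combination of switches, so $|d(v_k,v_l)|\le\frac14\delta_*\|v_k\|_1\|v_l\|_1$. Also $\sum_{k\to l}\|v_k\|_1\|v_l\|_1\le\frac12\rho(G)\sum_k\|v_k\|_1^2$. Therefore
\[
\dot\cV\le-\Bigl(1-\frac{\delta_*\rho(G)}{8T}\Bigr)\sum_k\|v_k\|_1^2 .
\]
Trajectories are bounded, so they all converge to $x^*$.

(ii) Since (T2) fails, $\delta_*>0$. By the Cauchy--Schwarz inequality for $\pm d$, we have $\delta_*=|d(e,e)|$ for some switch $e$. Case (b) of Lemma~\ref{lem:structure} is excluded, because there $d(f,f)=2\phi(f)\psi(f)$ takes both signs. So any module can be used in the proof of Theorem~\ref{thm:main}.

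Take two communities of type $e$ and equal size $\mu$, with $P_{12}=P_{21}=4/(\mu\delta_*)$. By \eqref{eq:J}, $J_{12}=J_{21}=\pm1$, so this is a module. Its matrix with entries $\mu_{c'}(P_{cc'}+P_{c'c})$ has spectral radius $8/\delta_*$. By the last claim of Lemma~\ref{lem:wire}, the corresponding spectral radius for the whole blueprint can be made arbitrarily close to $8/\delta_*$. Lemma~\ref{lem:comm} leaves $\mu$ and $P$ unchanged, and Lemma~\ref{lem:random} completes the proof.
\end{proof}

\end{document}
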